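\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\II}[1]{\mathbf{I}\left[#1\right]}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\xs}{\bar{\mathbf{x}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Delay-Optimality of Symmetric Storage Allocations\\ over Explicit Ranges of Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to divide a storage budget $T$ among $n$ nodes so that a data collector, who meets the nodes at independent exponential times of equal rate, recovers a coded data object with the least expected delay. Leong, Dimakis, and Ho found the best \emph{symmetric} allocation and conjectured that no other allocation does better. We prove their conjecture on explicit ranges that occur between every two consecutive integer budgets. Write $T=a+1-\frac1\ell$ with $a=\floor{T}$. The conjecture holds for every $n$ when the fractional part of $T$ is at most $\frac13$. If $n\ge(a+1)\floor{\ell}-1$, it also holds when the fractional part of $T$ is at least $\frac{39}{40}$, and when that of $\ell$ is at most $\frac1{a+1}$; the latter range contains every budget $a+1-\frac1k$ with $k$ a positive integer. For smaller $n$ it holds whenever $T<3$. For all parameters, we show that a symmetric allocation is within a factor $1+\frac1{2ak^2}$ of optimal, where $k=\min\{\floor{\ell},\floor{(n+1)/(a+1)}\}$. We do not settle the conjecture in full.
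\end{abstract}

\section{Introduction}

Suppose that a data object of unit size is encoded and spread over $n$ storage nodes. Node $i$ holds an amount $x_i\ge0$ of coded data, and the total $\sum_i x_i$ may not exceed a budget $T$. A data collector first meets node $i$ at time $W_i$, where $W_1,\dots,W_n$ are independent and exponential with rate $\lambda$, and reads everything stored there. With a suitable code, the object can be decoded as soon as one unit of data has been read, so the recovery delay is
\[
D\triangleq\min\Big\{t:\sum_{i:\,W_i\le t}x_i\ge1\Big\}.
\]
We seek the allocation that minimizes the \textbf{expected recovery delay} $\EE{D}$.

This problem was posed by Leong, Dimakis, and Ho~\cite{ldh11}. Their main theorem solves it among \emph{symmetric} allocations, those whose nonzero entries are equal. On numerical evidence, they conjectured that some symmetric allocation is always optimal among all allocations. Their lower bound for general allocations \cite[Lemma~1]{ldh11} leaves a wide gap. At $T=\frac32$, for instance, it tends to about $0.45/\lambda$ as $n$ grows, whereas the best symmetric allocation has expected delay $5/(6\lambda)$.

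\subsection{Our Contribution}

We remove the symmetry assumption from the theorem of \cite{ldh11} on explicit ranges of parameters. Write $T=a+1-\frac1\ell$ with $a=\floor{T}$. Uncoded replication is optimal among all allocations whenever $a\le T\le a+\frac13$. Provided that $n\ge(a+1)\floor{\ell}-1$, the best symmetric delay is a step function of $T$, with infinitely many steps between $a$ and $a+1$. Under this proviso we prove that it is the true optimum on an initial part of every step, and on the whole of every step from the fortieth onward. For smaller $n$, we find the optimum when $T<3$, and for three residue classes of $n$ modulo $a+1$ in general. None of these results requires a large budget. We also give a lower bound, valid for all $n$ and $T$, that limits the possible gain from nonsymmetric allocations in the cases left open.

The proofs cut the random contact order into consecutive blocks, each sufficient for decoding. The budget limits the number of blocks, and their exchangeability then bounds the probability that a node is read before recovery. A potential function converts these probabilities into a bound on the delay.

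\subsection{Other Related Work}

For the probability of recovery by a fixed deadline, symmetric allocations can be strictly suboptimal~\cite{ldh12}, so the conjecture cannot be proved one deadline at a time. Alon et al.~\cite{alon12} connect the fixed-access version of the allocation problem to fractional matchings in hypergraphs. M\"uller and \v{S}ebek~\cite{ms26} study the time to collect a given weight asymptotically, for prescribed weights and contact rates.

A budget below an integer $s$ rules out $s$ disjoint decoding sets. Kleitman~\cite{kleitman68} found the largest set families with this property on $sk-1$ and $sk$ points, and Frankl and Kupavskii~\cite{fk17} treated $sk-2$ points. Our optimal allocations realize Kleitman's families, and our block argument is in the spirit of his averaging over partitions, although the objective is different. One step uses Katona's circle method~\cite{katona72}. Dynkin's formula and the Chernoff bound are used in their standard forms.

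Section~\ref{sec:analysis} states the results and outlines the method. All proofs are in the appendix.

\section{Theoretical Analysis}
\label{sec:analysis}

\noindent The following notation is fixed from here on:
\begin{center}
\begin{tabular}{ll}
$n,\ \lambda$ & number of nodes, $n\ge2$, and contact rate, $\lambda>0$\\
$T$ & storage budget, $1\le T\le n$\\
$a,\ \ell$ & the integer $a\ge1$ and the real number $\ell\ge1$ with $T=a+1-\frac1\ell$\\
$s$ & $a+1$\\
$k,\ m^*$ & $k\triangleq\min\{\floor{\ell},\floor{(n+1)/s}\}\ge1$ and $m^*\triangleq sk-1\le n$
\end{tabular}
\end{center}
As in \cite{ldh11}, $\xs(n,T,m)$ is the allocation that stores $T/m$ in each of $m$ nodes, $H_j$ is the $j$th harmonic number, and $\II{\cdot}$ is the indicator function. With $\psi$ the digamma function, put
\[
\Phi(z)\triangleq\psi(sz)-\psi(az),\qquad z>0.
\]
Since $(k-1)T<m^*\le kT$, decoding under $\xs(n,T,m^*)$ takes exactly $k$ of the $m^*$ nonempty nodes. Its expected delay is therefore
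\[
\frac1\lambda\left(H_{sk-1}-H_{ak-1}\right)=\frac{\Phi(k)}{\lambda}.
\]
When $k=\floor{\ell}$ we have $m^*=\floor{\floor{\ell}T}$, so this is the allocation in the first case of \cite[Theorem~1]{ldh11}.

\subsection{A Lower Bound for All Allocations}

The same function $\Phi$, evaluated without rounding, bounds the delay of every allocation:

\begin{theorem}\label{thm:bound}
Every allocation of the budget $T$ over $n$ nodes satisfies
\[
\EE{D}\ge\frac1\lambda\,\Phi\!\left(\min\left\{\ell,\frac{n+1}{s}\right\}\right).
\]
The expected delay of $\xs(n,T,m^*)$ is at most $1+\frac1{2ak^2}$ times the optimum.
\end{theorem}

\noindent The bound is attained whenever the argument of $\Phi$ is an integer. For example, with $T=\frac32$ and $n\ge3$, the optimum is exactly $5/(6\lambda)$.

\subsection{Exact Optimality}

Our main result closes the gap between this bound and $\Phi(k)/\lambda$ in four situations:

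\begin{theorem}\label{thm:main}
The allocation $\xs(n,T,m^*)$ is optimal among \emph{all} allocations, and the optimal expected delay is $\Phi(k)/\lambda$, if at least one of the following holds:
\begin{enumerate}
\item[(i)] $\ell\le\frac32$;
\item[(ii)] $\ell\le k+\frac1s$;
\item[(iii)] $\ell<k+1$ and $\ell\le\frac{41}{40}k$;
\item[(iv)] $n\le m^*+\min\{a,2\}$.
\end{enumerate}
\end{theorem}

\noindent These conditions translate into the following ranges:

\begin{corollary}\label{cor:ranges}
The conjecture of \cite{ldh11} holds in each of these cases:
\begin{enumerate}
\item $T-a\le\frac13$;
\item $n\ge s\floor{\ell}-1$, and either $T-a\ge\frac{39}{40}$ or $\ell-\floor{\ell}\le\frac1s$;
\item $n<s\floor{\ell}-1$, and either $T<3$ or $n\equiv-1,0,1\pmod s$.
\end{enumerate}
\end{corollary}

\noindent For $T<2$, the conjecture thus holds for every $n$ on the intervals $[1,\frac43]$, $[\frac32,\frac85]$, $[\frac53,\frac{12}7],\dots$, whose total length is $2-2\ln2>0.61$, and on $[\frac{79}{40},2)$. The second case of \cite[Theorem~1]{ldh11}, namely $\floor{\ell}>\floor{n/T}$, leaves two symmetric candidates. For $T<3$, condition (iv) covers that case entirely and gives the optimum over all allocations. Optimal allocations need not be symmetric: for $(n,T)=(4,\frac53)$, the allocation $(\frac23,\frac13,\frac13,\frac13)$ also attains the optimum $5/(6\lambda)$.

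Both theorems rest on assigning each node a weight in $[0,1]$ and tracking the total weight of the unread nodes. The natural weights $\min\{\ell x_i,1\}$ prove Theorem~\ref{thm:bound}, and they prove exact optimality when they sum to at most $sk$. The main difficulty, met in case (iii), is to remove the excess over $sk$. We show that, unless the delay is already large enough for one of two simpler reasons, the nodes storing less than $1/\ell$ force the collector to read surplus data, and this surplus pays for removing the excess.

\section{Conclusion}

We have shown that the best symmetric allocation minimizes the expected recovery delay over all allocations on explicit ranges of budgets, and that it is within a factor $1+\frac1{2ak^2}$ of optimal for all parameters.

Two kinds of cases remain. When $n\ge s\floor{\ell}-1$, our results omit a final part of each of the steps $\floor{\ell}=1,\dots,39$; the first such gap is $a+\frac13<T<a+\frac12$. When $n$ is smaller and $T\ge3$, they omit the residues of $n$ modulo $s$ other than $-1$, $0$, and $1$. We have not tried to optimize the constant $40$.

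\appendix[Proofs of Theorems]

We take $\lambda=1$ and rescale the stored amounts to $y_i\triangleq\ell x_i$, so that $\sum_i y_i\le s\ell-1$. For a vector $w$ and a set $S$ of nodes, $w(S)\triangleq\sum_{i\in S}w_i$. The \emph{deficit} of $S$ is $\theta(S)\triangleq\ell-y(S)$, and $S$ is \emph{sufficient} if $\theta(S)\le0$. We assume that the set of all nodes is sufficient, since otherwise $D=\infty$. Adding empty nodes does not change $D$, and we do so freely.

The order of first contacts is uniformly random and independent of the sorted contact times. Let $C_j$ be the set of the first $j$ nodes, and let $B$ be the shortest sufficient prefix. The last node $\iota$ of $B$ is its \emph{pivot}. Put $U\triangleq1-e^{-D}$ and $S_p\triangleq\{i:1-e^{-W_i}\le p\}$. The set $S_p$ contains each node independently with probability $p$, and
\begin{gather}
\EE{U\mid\text{order}}=\frac{|B|}{n+1},\qquad \EE{U}=\int_0^1\PP{\theta(S_p)>0}dp,\label{eq:U}\\
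\PP{i\in B}=\EE{\min\{W_i,D\}}=\int_0^1\PP{\theta(S_p\setminus\{i\})>0}dp.\label{eq:Pi}
\end{gather}
Define $q_i\triangleq s\,\PP{i\in B}-1$ for each node $i$, and $q_0\triangleq s\,\EE{U}-1$. For nonnegative weights $w$, define
\[
M(w)\triangleq\sum_i w_i,\qquad G(w)\triangleq\sum_i w_iq_i-1,\qquad J(w)\triangleq\sum_i w_i(1-w_i),
\]
so that $s\,\EE{w(B)}=M(w)+1+G(w)$. We drop the argument $w$ when it is clear. For a function $\varphi$ of the deficit, write
\[
\langle\varphi\rangle\triangleq\frac1{n+1}\,\mathbb{E}\sum_{j=0}^{|B|-1}\varphi(\theta(C_j)).
\]

Cut the order from the left into consecutive shortest sufficient blocks $B_1=B,B_2,\dots,B_N$, leaving an insufficient remainder $R$. The budget gives $N\le a$. Let $B'$ be the shortest sufficient \emph{suffix}; its pivot $\iota'$ is its leftmost node. Then $R\subsetneq B'\subseteq B_N\cup R$, and $L\triangleq B'\setminus R$ is the interval of nodes from $\iota'$ to the last node of $B_N$.

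\begin{lemma}\label{lem:blocks}
If $\sum_i y_i<s\ell$, then for all nonnegative weights $w$,
\begin{align}
a\,\EE{w(B)}-M&=\EE{(a-N)w(B')-w(R)},\label{eq:blocks1}\\
G+1&=\EE{w(L)+(a-N)w(B')}.\label{eq:blocks2}
\end{align}
In particular, $q_i\ge0$ for each node $i$, $G(1,\dots,1)\ge0$, and $\EE{U}\ge\frac1s$.
\end{lemma}

\begin{proof}
Permute the blocks, keeping the order within each and leaving $R$ in place. The new order has the same blocks. Hence the blocks are exchangeable given $N$, and $\EE{Nw(B)}=M-\EE{w(R)}$. The number $N$ is the largest number of disjoint sufficient intervals, so it is unchanged when the order is reversed. Thus $(N,B)$ and $(N,B')$ have the same distribution, which gives \eqref{eq:blocks1}. Adding $\EE{w(B)}=\EE{w(B')}$ gives \eqref{eq:blocks2}. For the last claims, take $w$ to be the indicator of node $i$ or the all-ones vector, and use $L\ne\emptyset$ and \eqref{eq:U}.
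\end{proof}

The next lemma uses the full budget constraint $\sum_i y_i\le s\ell-1$.

\begin{lemma}\label{lem:overlap}
Let $w_i=\min\{y_i,1\}$ and $\xi\triangleq\big(w_\iota-\theta(B\setminus\{\iota\})\big)_+$. Then
\begin{align}
G(w)&\ge2\,\EE{\xi}\ge0,\label{eq:overshoot}\\
q_0&\ge\langle\II{\theta<1}\rangle,\label{eq:gap1}\\
q_0&\ge s\int_0^1p\,\PP{0<\theta(S_p)<1}dp.\label{eq:gap2}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi_N$ and $\xi'$ be defined like $\xi$, for the block $B_N$ and for $B'$ read from the right. Both have the same distribution as $\xi$. By \eqref{eq:blocks2}, inequality \eqref{eq:overshoot} follows from
\begin{equation}\label{eq:path}
w(L)+(a-N)w(B')\ge1+\xi_N+\xi'.
\end{equation}
Note that a pivot reached at deficit $\theta$ has weight $\min\{\theta,1\}$ plus its value of $\xi$.

If $N<a$, then $w(L)\ge\xi_N$ because $L$ contains the pivot of $B_N$. With $\theta=\theta(B'\setminus\{\iota'\})$, we also have $w(B')\ge\min\{\ell-\theta,1\}+\min\{\theta,1\}+\xi'\ge1+\xi'$. This gives \eqref{eq:path}.

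If $N=a$, lay the nodes end to end on a line, starting at $0$, as segments of lengths $y_i$. Let $\alpha$ be the point at distance $\ell$ before the right end, and $\beta$ the point at distance $\ell$ after the start of $B_a$. Then $\alpha\le a\ell-1$ and $\beta\ge a\ell$, and the nodes of $L$ cover $[\alpha,\beta]$. Let $o_i$ be the length of the part of node $i$ inside this interval, so $\sum_{i\in L}o_i\ge1$. If $L$ is a single node, it has weight $1$ and is reached at deficit at least $1$ from both sides, so $\xi_N=\xi'=0$. Otherwise, for each of the two end nodes of $L$, $o_i$ is the deficit at which it is reached. Hence $w(L)=\sum_{i\in L}\min\{o_i,1\}+\xi_N+\xi'$, and \eqref{eq:path} follows.

For \eqref{eq:gap1}, let $\nu$ be the number of suffixes with deficit in $(0,1)$. Exactly $|B'|-\nu$ suffixes have deficit at least $1$. They include the empty suffix and, if $N=a$, all $|R|+1$ suffixes of $R$, because then $y(R)\le\ell-1$. So $(a-N)|B'|-|R|\ge\nu+1-|B'|$ whether or not $N=a$. By \eqref{eq:blocks1} with all weights equal to $1$, we get $s\,\EE{|B|}\ge n+1+\EE{\nu}$. Dividing by $n+1$ gives \eqref{eq:gap1}.

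For \eqref{eq:gap2}, add a node holding $1-\varepsilon$, where $0<\varepsilon<1$. By \eqref{eq:U}, this lowers $\EE{U}$ by $\int_0^1p\,\PP{0<\theta(S_p)\le1-\varepsilon}dp$. The total remains below $s\ell$, so the new value of $\EE{U}$ is at least $\frac1s$ by Lemma~\ref{lem:blocks}. Let $\varepsilon\to0$.
\end{proof}

We now convert weights into bounds on the delay. Let $\bar H$ be the piecewise linear interpolation of $H_0=0,H_1,H_2,\dots$.

\begin{lemma}\label{lem:potential}
Let $w\in[0,1]^n$ and $z=(M+1)/s$. Then
\begin{align}
\EE{D}&\ge\psi(sz)-\psi\!\left(az-\frac Gs\right)+\frac{J}{2s^3z^2},\label{eq:psi}\\
\EE{D}&\ge\bar H(M)-\bar H\big(M-\EE{w(B)}\big).\label{eq:Hbar}
\end{align}
Moreover,
\begin{equation}\label{eq:criterion}
M\le sk\ \text{ and }\ G\ge0\quad\Longrightarrow\quad\EE{D}\ge\Phi(k).
\end{equation}
\end{lemma}

\begin{proof}
Let $v=v(t)$ be the total weight of the nodes unread at time $t$. Each of them is met at rate $1$, so for any function $f$, Dynkin's formula gives
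\begin{equation}\label{eq:dynkin}
f(M)-\EE{f(M-w(B))}=\mathbb{E}\int_0^D\sum_{i:\,W_i>t}\big(f(v)-f(v-w_i)\big)\,dt.
\end{equation}
The integrand vanishes when $v=0$. For $v>0$, write $g(u)=f(v)-f(v-u)$.

Take $f(v)=\psi(v+1)$. Then $g(0)=0$ and $g(1)=1/v$. On $[0,1]$ we have $g''(u)=-\psi''(v+1-u)\ge(M+1)^{-2}$. Therefore
\[
g(u)\le\frac uv-\frac{u(1-u)}{2(M+1)^2}.
\]
By \eqref{eq:Pi} and $q_i\ge0$, the right side of \eqref{eq:dynkin} is at most $\EE{D}-J/(2s(M+1)^2)$. Jensen's inequality on the left side gives \eqref{eq:psi}.

Now take $f=\bar H$, and write $v=j+r$ with $j=\floor{v}$. Since $g$ is convex and $g(0)=0$, the integrand is at most its value for $j$ weights equal to $1$ and one weight equal to $r$. This value is $r$ if $j=0$, and otherwise it is
\[
j\left(\frac r{j+1}+\frac{1-r}j\right)+\frac r{j+1}=1.
\]
Jensen's inequality again gives \eqref{eq:Hbar}.

For \eqref{eq:criterion}, add empty nodes with weights in $[0,1]$ until $M=sk$. Since every $q_i$ is nonnegative, we still have $G\ge0$, so $\EE{w(B)}\ge k+\frac1s$. Then \eqref{eq:Hbar} gives
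\[
\EE{D}\ge H_{sk}-\bar H\!\left(ak-\tfrac1s\right)=H_{sk}-H_{ak}+\frac1{sak}=\Phi(k).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:phi}
For $z>0$,
\[
\frac1{2asz^2}\le-\Phi'(z)\le\frac1{2asz^2}\left(1+\frac1{sz}\right).
\]
\end{lemma}

\begin{proof}
We use the standard formulas $\psi'(v)=\int_0^\infty\kappa(t)e^{-vt}dt$ and
\[
\kappa(t)\triangleq\frac t{1-e^{-t}}=1+\frac t2+\sum_{j\ge1}\frac{2t^2}{t^2+4\pi^2j^2}.
\]
Termwise differentiation gives $\frac12\le\kappa'(t)\le\frac12+\frac t6$. Integrating by parts,
\[
-z\Phi'(z)=\int_0^\infty\kappa'(t)\left(e^{-azt}-e^{-szt}\right)dt.
\]
This lies between $\frac1{2asz}$ and $\frac1{2asz}\left(1+\frac{a+s}{3asz}\right)$, and $a+s\le3a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $z=\min\{\ell,(n+1)/s\}$ and $w_i=\min\{y_i,1\}$. Then $(M+1)/s\le z$, and $G\ge0$ by \eqref{eq:overshoot}. Since $\Phi$ is decreasing, \eqref{eq:psi} gives $\EE{D}\ge\Phi(z)$. Next, $k\le z<k+1$, so Lemma~\ref{lem:phi} gives
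\[
\Phi(k)-\Phi(z)\le\frac{1+1/(sk)}{2ask(k+1)}\le\frac1{2ask^2}.
\]
The stated ratio follows because $\Phi(z)\ge\lim_{u\to\infty}\Phi(u)=\ln\frac sa>\frac1s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each case we show that an arbitrary allocation has $\EE{D}\ge\Phi(k)$.

\medskip\noindent\textbf{Case (i).}
Here $k=1$, $\Phi(1)=\frac1a$, and $T\le a+\frac13$. Suppose that some $x_i>\frac13$. By \eqref{eq:Pi}, $\EE{D}\ge\PP{i\in B}$. If the other nodes are insufficient together, this probability is $1$. Otherwise it equals the value of $\EE{U}$ after node $i$ is emptied. The total is then below $a\ell$, so this value is at least $\frac1a$ by Lemma~\ref{lem:blocks}, applied with $a-1$ in place of $a$.

If instead every $x_i\le\frac13$, take $w_i=3x_i$, and add weighted empty nodes until $M=3a+1$. Since $w(B)\ge3$, inequality \eqref{eq:Hbar} gives
\[
\EE{D}\ge\frac1{3a+1}+\frac1{3a}+\frac1{3a-1}>\frac1a.
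\]

\medskip\noindent\textbf{Case (ii).}
The weights $w_i=\min\{y_i,1\}$ have $M\le s\ell-1\le sk$ and $G\ge0$, so \eqref{eq:criterion} applies.

\medskip\noindent\textbf{Case (iii).}
Let $w_i=\min\{y_i,1\}$. The symbols $M$, $G$, and $J$ without an argument refer to these weights. By \eqref{eq:overshoot} and \eqref{eq:criterion}, we may assume that $M=sk+\Delta$ with $\Delta>0$. Then
\begin{equation}\label{eq:Delta}
1<\Delta+1\le s(\ell-k)\le\frac{sk}{40},
\end{equation}
and in particular $sk>40$. Call node $i$ \emph{large} if $y_i\ge1$, and \emph{small} otherwise. Let $q^*$ be the largest value of $q_i$ over the small nodes.

\smallskip\emph{Step 1: Three reductions.}
First, suppose that there is a set $A$ of $sk-1$ large nodes. If $N=a$, then $y(R)\le\ell-1<k$, so $|R\cap A|\le k-1$. If $N<a$, then $(a-N)|B'\cap A|\ge|R\cap A|$. By \eqref{eq:blocks1}, $a\,\EE{|B\cap A|}\ge(sk-1)-(k-1)=ak$. Thus the indicator of $A$ satisfies the hypothesis of \eqref{eq:criterion}. We may therefore assume that there are exactly $sk-1-d$ large nodes, with $d\ge1$. By \eqref{eq:Delta}, the total weight $\mu$ of the small nodes satisfies
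\[
\mu=\Delta+1+d\le d(\Delta+2)\le\frac{dsk}{20}.
\]

Second, let $z=(M+1)/s\in(k,\ell]$. By \eqref{eq:psi} and Lemma~\ref{lem:phi},
\[
\EE{D}-\Phi(k)\ge\frac J{2s^3z^2}-\left(1+\frac1{sk}\right)\frac{z-k}{2askz}.
\]
This is nonnegative if $J\ge(1+\frac1{sk})\frac sa\frac zk(\Delta+1)$, and the latter quantity is at most $2(\frac{41}{40})^2\frac{sk}{40}<\frac{sk}{19}$. We may therefore assume that
\begin{equation}\label{eq:Jsmall}
J<\frac{sk}{19}.
\end{equation}

Third, let $w'$ be the indicator of the set of large nodes, and put $z'=(M(w')+1)/s=k-d/s$. Then $G(w')\ge G-\mu q^*\ge-\mu q^*$. We have $az'\ge\frac12$, and $\psi'(v)\le v^{-1}+v^{-2}\le3/v$ for $v\ge\frac12$. So \eqref{eq:psi} and Lemma~\ref{lem:phi} give
\[
\EE{D}\ge\Phi(z')-\frac{3\mu q^*}{asz'}\ge\Phi(k)+\frac1{asz'}\left(\frac d{2sk}-3\mu q^*\right).
\]
By the bound on $\mu$, we may therefore assume that
\begin{equation}\label{eq:qlarge}
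q^*>\frac{10}{3(sk)^2}.
\end{equation}
We will deduce from \eqref{eq:Jsmall} and \eqref{eq:qlarge} that $G\ge\Delta q^*$.

\smallskip\emph{Step 2: Comparing $q^*$ with $q_0$.}
Let $b_i(p)\triangleq\PP{0<\theta(S_p\setminus\{i\})\le y_i}$. Subtracting \eqref{eq:U} from \eqref{eq:Pi} gives
\begin{equation}\label{eq:sigma}
q_i-q_0=s\int_0^1p\,b_i(p)\,dp=s\,\EE{U\,\II{\iota=i}}.
\end{equation}
Let $i$ be small. Then $(1-p)b_i(p)\le\PP{0<\theta(S_p)<1}$. Since $1\le4(1-p)+(4p-3)_+$, inequality \eqref{eq:gap2} yields
\[
q_i\le5q_0+s\int_{3/4}^1(4p-3)\,b_i(p)\,dp.
\]
An insufficient set has weight less than $k+1$. Also, $1-p+p\,3^{-u}\le(1-\frac{2p}3)^u$ for $u\in[0,1]$, by concavity of $t\mapsto t^u$. As $M-w_i\ge sk-1$, it follows that
\[
b_i(p)\le3^{k+1}\,\EE{3^{-w(S_p\setminus\{i\})}}\le3^{k+1}\left(1-\tfrac{2p}3\right)^{sk-1}.
\]
Substituting $v=1-\frac{2p}3$, we obtain
\[
s\int_{3/4}^1(4p-3)\,b_i(p)\,dp\le9s\,3^{k+1}\int_0^{1/2}\left(\tfrac12-v\right)v^{sk-1}dv\le\frac{27}{2(sk)^2}\cdot s\,3^k2^{-sk}.
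\]
Now $s\,3^k2^{-sk}<\frac1{200}$. Indeed, for $s=2$ it is at most $2(\frac34)^{21}$, and for $s\ge3$ it is at most $sk(\frac34)^{sk}\le41(\frac34)^{41}$. By \eqref{eq:qlarge}, the last display is less than $q^*/6$. Hence $q^*\le5q_0+q^*/6$, that is,
\begin{equation}\label{eq:six}
q^*\le6q_0.
\end{equation}

\smallskip\emph{Step 3: Comparing $q_0$ with $G$.}
Multiply \eqref{eq:sigma} by $w_i$, sum over $i$, and use $s\,\EE{U}=1+q_0$. This gives
\[
(M+1)q_0=G+s\,\EE{U(1-w_\iota)}.
\]
Split $1-w_\iota=(1-w_\iota)^2+w_\iota(1-w_\iota)$. The second part vanishes on large nodes, so by \eqref{eq:sigma} and \eqref{eq:six} it contributes at most $5Jq_0$. For the first part, let $h(\theta)=(1-\theta)_+^2$ and $h_j=h(\theta(C_j))$. The deficit just before the pivot is at most $y_\iota$, so $(1-w_\iota)^2\le h_{|B|-1}$. We have the telescoping identity
\[
|B|\,h_{|B|-1}=\sum_{j=0}^{|B|-1}h_j+\sum_{j=1}^{|B|-1}j\,(h_j-h_{j-1}).
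\]
The event $j<|B|$ is determined by the set $C_j$, and given this set, the $j$th node is uniform in it. If $C_j$ has deficit $\theta>0$, then $h_j\le(1-\theta)_+$, and by convexity of $h$,
\[
\EE{j(h_j-h_{j-1})\mid C_j}=\sum_{i\in C_j}\big(h(\theta)-h(\theta+y_i)\big)\le2\ell\,(1-\theta)_+.
\]
With $I\triangleq\langle(1-\theta)_+\rangle$, equation \eqref{eq:U} now gives $\EE{U(1-w_\iota)^2}\le(2\ell+1)I$. Therefore
\begin{equation}\label{eq:backward}
(M+1)q_0\le G+s(2\ell+1)I+5Jq_0.
\end{equation}

To bound $I$, we look one contact ahead. If $C_j$ has deficit $\theta\in(0,1)$, any unread node with $w_i>\theta$ would be the pivot if it came next, and
\[
\sum_{i\notin C_j}(w_i-\theta)_+\ge\sum_{i\notin C_j}w_i(w_i-\theta)\ge(M-\ell)(1-\theta)-J.
\]
Each unread node comes next with probability at least $\frac1{n+1}$. Hence \eqref{eq:overshoot} and \eqref{eq:gap1} give
\[
\frac G2\ge\EE{\xi}\ge(M-\ell)I-Jq_0.
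\]
Substituting into \eqref{eq:backward},
\[
(M+1)q_0\le(1+c)\,G+(5+2c)Jq_0,\qquad
c\triangleq\frac{s(2\ell+1)}{2(M-\ell)}\le\frac{\frac{41}{40}+\frac1{2k}}{1-\frac{41}{40s}}.
\]
We have $c\le2.2$, as is seen by checking $s=2$ with $k\ge21$, then $s=3$ with $k\ge14$, and then $s\ge4$ with $k\ge1$. By \eqref{eq:Jsmall}, $(5+2c)J\le9.4J<sk/2$. Using \eqref{eq:Delta} and \eqref{eq:six}, we conclude that
\[
G\ge\frac{sk}{6.4}\,q_0\ge6\Delta q_0\ge\Delta q^*.
\]

\smallskip\emph{Step 4: Removing the excess.}
Lower the weights of the small nodes by a total of $\Delta$, which is possible because $\mu>\Delta$. The new weights $w''$ have $M(w'')=sk$ and $G(w'')\ge G-\Delta q^*\ge0$, so \eqref{eq:criterion} applies.

\medskip\noindent\textbf{Case (iv).}
If $n\le sk$, apply \eqref{eq:criterion} to the all-ones vector. There remains the case $n=sk+1$ with $a\ge2$. Let node $n$ store the least, and let $A$ be the set of the other $sk$ nodes. If $A$ is insufficient, then $\EE{D}\ge\EE{W_n}=1\ge\Phi(k)$, so assume that $A$ is sufficient.

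Put $F(t)=H_{sk}-H_{sk-t}$. Applying \eqref{eq:dynkin} to $\bar H$ and the indicator of $A$ gives $\EE{D}=\EE{F(|B\cap A|)}$. Define
\[
\rho(t)\triangleq sak\big(F(t)-F(k)\big)-s(t-k).
\]
Then $\rho(k)=0$ and $\rho(t+1)-\rho(t)=\frac{s(t-k)}{sk-t}$. It follows that $\rho\ge0$ and
\begin{equation}\label{eq:rho}
\rho(t)\ge\frac{k-t}k\ge\frac1{t+1}\quad(0\le t<k),\qquad
\rho(t+1)\ge\frac1{sk-t}\quad(k<t<sk).
\end{equation}
Since $F(k)=\Phi(k)-\frac1{sak}$, equation \eqref{eq:blocks2} gives $sak\,(\EE{D}-\Phi(k))=\EE{X}$, where
\[
X\triangleq|L\cap A|+(a-N)|B'\cap A|-1+\rho(|B'\cap A|).
\]
As $\iota'\in L$, we have $X\ge\rho(|B'\cap A|)-\II{\iota'=n}$. Let $C=B'\setminus\{\iota'\}$. The event $\iota'=n$ is contained in the union of the following three disjoint events. We show that $X$ has nonnegative conditional mean on each; elsewhere $X\ge0$.

\emph{Event 1: $n\in B'$ and $|B'|=t+1\le k$.} Condition on the set $B'$. The pivot is uniform among the nodes whose removal makes $B'$ insufficient. If node $n$ is one of them, then so is every node of $B'$. Thus $\iota'=n$ with probability at most $\frac1{t+1}\le\rho(t)$.

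\emph{Event 2: $n\notin C$, the set $C\cup\{n\}$ is sufficient, and $|C|=t>k$.} Condition on $C$, and let $Y$ be its complement. Adding any node of $Y$ makes $C$ sufficient, so the order of $Y$ is uniform, and $\iota'$ is its last node. Also $t<sk$, because $A$ is sufficient. By \eqref{eq:rho}, the conditional mean of $X$ is at least $\big((sk-t)\rho(t+1)-1\big)/|Y|\ge0$.

\emph{Event 3: as in Event 2, but with $|C|=k$.} The order of $Y$ is again uniform, and $|Y|=ak+1$. Call this order \emph{good} if cutting it from the left produces $a$ sufficient blocks within $Y$. If it is not good, then either $N<a$ or $L$ meets $C$. In both cases $X\ge1-\II{\iota'=n}$. It therefore suffices to show that the order is not good with probability at least $1/|Y|$.

Fix a cyclic order of $Y$ and consider its $|Y|$ rotations. In a good rotation the $a$ blocks use every node of $Y$, since a leftover node together with $C$ would form an $s$th disjoint sufficient set. Starting at the beginning of any one of these blocks reproduces the same blocks. The good rotations thus fall into classes of size $a$. Since $a\ge2$ does not divide $ak+1$, at least one rotation is not good. This completes the proof.
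\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ranges}]
The first case is (i). In the second, $k=\floor{\ell}$; the condition $T-a\ge\frac{39}{40}$ means $\ell\ge40$ and implies (iii), while the other condition is (ii). In the third, $k=\floor{(n+1)/s}$, so $0\le n-m^*\le a$, and either condition implies (iv).
\end{proof}

\end{document}
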